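# ON THE GENERIC STRENGTH OF THE GUIGNARD CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guignard constraint qualification (GCQ) holds for many mathematical programs with equilibrium constraints (MPECs), but by itself it guarantees only that multipliers exist. We show that it gives much more when a generic linear term is added to the objective and the constraints are kept fixed. For any nonlinear program with $C^2$ data and almost every linear term, each local minimizer that is a KKT point has a strictly complementary multiplier and satisfies the second order sufficient condition for all of its multipliers. For polynomial data with an Archimedean quadratic module and almost every linear term, a sum-of-squares certificate of global optimality exists if and only if the global minimizer is a KKT point. For such constraints, an almost-everywhere form of GCQ is necessary and sufficient for certificates to exist generically. Finally, every compact semialgebraic set has a description with additional variables, independent of the objective, in which certificates exist generically.

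**Key Words.** Guignard constraint qualification, mathematical programs with equilibrium constraints, second order conditions, exact penalization, Lasserre hierarchy, genericity

# 1 Introduction

A mathematical program with equilibrium constraints, or MPEC, has the form

$$\begin{aligned}\min\quad & f(z)\\ \text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\ & G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,\end{aligned}\tag{1}$$

where $z\in\mathbb R^n$ and $G,H$ have $l$ components. If each equation is written as two inequalities, (1) becomes the case $v=0$ of

$$\min\ f_v(z):=f(z)-v^Tz\qquad\text{s.t.}\quad c_j(z)\le 0,\quad j=1,\dots,s.\tag{2}$$

Throughout, the data are twice continuously differentiable on $\mathbb R^n$ and the feasible set $\mathcal Z$ is nonempty. Program (2) need not come from an MPEC.

The linear independence constraint qualification (LICQ) and the Mangasarian–Fromovitz condition (MFCQ) fail at all feasible points of (1). Building on Pang and Fukushima [21], Flegel and Kanzow [11] showed that the condition of Guignard [13], GCQ for short, survives under mild assumptions. They also remarked that they knew of no real application of GCQ.

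By the theorem of Gould and Tolle [12], GCQ is exactly what is needed for minimizers to be Karush–Kuhn–Tucker (KKT) points. Convergence theory for algorithms asks for more, usually a second order condition. Even under MFCQ and quadratic growth, the classical second order necessary condition can fail for every multiplier [1].

We prove that this gap disappears for almost every $v$, however degenerate the constraints are. In Section 2 we show that the mere existence of a multiplier at a local minimizer then implies strict complementarity, second order sufficiency and exact penalization. In Section 3 we show that, for Archimedean polynomial programs, it also decides whether Lasserre's hierarchy [15] produces a certificate of global optimality. Section 4 contains the converse: for semialgebraic constraints, the weakest constraint qualification with these generic consequences is GCQ at the projection of almost every point of $\mathbb R^n$ onto $\mathcal Z$. Section 5 specializes to MPECs. Section 6 restores generic certificates on any compact semialgebraic set by means of additional variables.

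Earlier results on generic nondegeneracy of KKT points obtain regularity of the constraints by perturbation or by assumption. Spingarn and Rockafellar [28] perturb the right-hand sides, which produces LICQ, and Spingarn [27] admits fixed constraints that are regular. See [4, 14] for other results on generic constraints, and [26] for the genericity of MPEC-LICQ. Drusvyatskiy and Lewis [7] and Drusvyatskiy, Ioffe and Lewis [6] perturb only the objective, for lower-$C^2$ and semialgebraic functions respectively. Their conclusions concern subdifferentials rather than the multipliers of a given constraint system, and for statements about multipliers [6] perturbs the constraints too.

In polynomial optimization, Nie [20] used work of Marshall [18] and Scheiderer [25] to prove finite convergence under LICQ, strict complementarity and second order sufficiency, and hence for generic data. Lee and Pham [16] treat generic objectives on a fixed regular set. Neither result applies to (1). The exact relaxations in [17, 19] add equations that depend on the objective.

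We use the following notation. For $z\in\mathcal Z$, let $I(z)$ be the set of active indices, $\mathcal T(z)$ the tangent cone, and $\mathcal N(z)$ the polar of $\mathcal T(z)$. Put

$$\begin{aligned}\mathcal T^{lin}(z)&:=\{d\mid \nabla c_j(z)^Td\le 0\ \ \forall j\in I(z)\},\\ \mathcal S(z)&:=\{d\mid \nabla c_j(z)^Td=0\ \ \forall j\in I(z)\}.\end{aligned}$$

The polar $\mathcal N^{lin}(z)$ of $\mathcal T^{lin}(z)$ is generated by the active gradients and is contained in $\mathcal N(z)$. GCQ means $\mathcal N(z)=\mathcal N^{lin}(z)$, see [11, Corollary 3.8]. The point $z$ is a KKT point of (2) if $v-\nabla f(z)\in\mathcal N^{lin}(z)$. The Lagrangian is $L_v(z,\lambda):=f_v(z)+\sum_j\lambda_jc_j(z)$, and the critical cone is

$$\mathcal C_v(z):=\{d\in\mathcal T^{lin}(z)\mid\nabla f_v(z)^Td\le0\}.$$

"Almost every $v$" refers to Lebesgue measure, and the exceptional set may depend on $f$ and $c$. We write $\mathscr H^n$ for $n$-dimensional Hausdorff measure. Standard facts from measure theory and semialgebraic geometry are taken from [8] and [3].

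# 2 Generic KKT Points

The following definition involves no linear independence, and it allows unbounded sets of multipliers.

**Definition 2.1** *A KKT point $z$ of (2) is called nondegenerate if*

- *(N1) some multiplier satisfies $\lambda_j>0$ for all $j\in I(z)$;*
- *(N2) $\mathcal C_v(z)=\mathcal S(z)\subseteq\mathcal T(z)$;*
- *(N3) the quadratic form $d^T\nabla^2_{zz}L_v(z,\lambda)d$ on $\mathcal S(z)$ is nonsingular and is the same for all multipliers $\lambda$.*

*If this form is positive definite, $z$ is called a nondegenerate minimizer.*

A nondegenerate minimizer thus satisfies the second order sufficient condition for every multiplier.

We will apply Sard's theorem for Lipschitz maps to a penalty function. Call $\varphi:\mathbb R^n\to\mathbb R$ *locally weakly convex* if on every ball $\varphi+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa$. Its subdifferential is $\partial\varphi(z):=\partial(\varphi+\frac\kappa2\|\cdot\|^2)(z)-\kappa z$.

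Parametrizing the graph of $\partial\varphi$ by the proximal map is a classical device due to Minty, see [7, 23]. We combine it with the density theorem. This shows that, generically, an arbitrary Borel set contains all directions that matter at second order.

**Lemma 2.2** *Let $\varphi$ be locally weakly convex and let $\Omega\subseteq\mathbb R^n$ be a Borel set. For almost every $v$, the following holds at every $z\in\Omega$ with $v\in\partial\varphi(z)$. Put*

$$\Phi(d):=\varphi(z+d)-\varphi(z)-v^Td.$$

*There are a subspace $V$ and a nonsingular quadratic form $\omega$ on $V$ such that:*

*(i) For each $d\in V$ there are $t_k\searrow0$ and $d_k\to d$ with $z+t_kd_k\in\Omega$ and $\Phi(t_kd_k)/t_k^2\to\omega(d)$.*

*(ii) If $\limsup_{t\searrow0}\Phi(td)/t^2<\infty$, then $d\in V$.*

*(iii) If $z$ is a local minimizer of $\varphi(x)-v^Tx$ on $\Omega$, then $\omega$ is positive definite, and there is $\mu>0$ with $\Phi(d)\ge\mu\|d\|^2$ for all small $d\in\mathbb R^n$.*

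**Proof.** The assertions are local, and countably many open balls cover $\mathbb R^n$. On each ball, some $\varphi+\frac\kappa2\|\cdot\|^2$ is convex and Lipschitz, so it extends to a finite convex function on $\mathbb R^n$. After multiplying $\varphi$ by a positive constant, we may therefore assume that $\varphi+\frac12\|\cdot\|^2$ is strongly convex on $\mathbb R^n$. Let

$$e(y):=\min_x\big\{\varphi(x)+\tfrac12\|y-x\|^2\big\},$$

and let $\pi(y)$ be the unique minimizer. The map $\pi$ is the gradient of the conjugate of $\varphi+\frac12\|\cdot\|^2$. Hence it is Lipschitz, and its derivative is symmetric and positive semidefinite wherever it exists. Moreover, $\nabla e(y)=y-\pi(y)$, and $\pi(y)=z$ if and only if $y-z\in\partial\varphi(z)$.

Put $E:=\pi^{-1}(\Omega)$. Let $Y_1$ consist of the points where $\pi$ is not differentiable and the points of $E$ that are not density points of $E$. This is a null set by the theorems of Rademacher and Lebesgue. Let $Y_2$ consist of the points where $\pi'$ exists and $\mathrm{Id}-\pi'$ is singular. By the area formula, $\nabla e(Y_1\cup Y_2)$ is a null set.

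Take $v$ outside this set and $z\in\Omega$ with $v\in\partial\varphi(z)$. For $y:=z+v$ we have $\pi(y)=z$ and $\nabla e(y)=v$. Thus $y$ is a density point of $E$, the matrix $P:=\pi'(y)$ exists, and $1$ is not an eigenvalue of $P$. Put $\Delta(\eta):=e(y+\eta)-e(y)-v^T\eta$. Expanding the square in the definition of $e$, and using differentiability of $\nabla e$ at $y$, we obtain

$$\Delta(\eta)=\min_d\big\{\Phi(d)+\tfrac12\|\eta-d\|^2\big\}=\tfrac12\eta^T(\mathrm{Id}-P)\eta+o(\|\eta\|^2).\tag{3}$$

The minimum is attained at $d=\pi(y+\eta)-z$. Let $V$ be the range of $P$, let $P_V$ be the restriction of $P$ to $V$, and set

$$\omega(d):=\tfrac12d^T(P_V^{-1}-\mathrm{Id})d.$$

This form is nonsingular.

(i) Put $\eta:=P_V^{-1}d$. Since $y$ is a density point, there are $t_k\searrow0$ and $\eta_k\to\eta$ with $y+t_k\eta_k\in E$. Then $d_k:=(\pi(y+t_k\eta_k)-z)/t_k$ converges to $P\eta=d$, and $z+t_kd_k\in\Omega$. By (3),

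$$\frac{\Phi(t_kd_k)}{t_k^2}=\frac{\Delta(t_k\eta_k)}{t_k^2}-\tfrac12\|\eta_k-d_k\|^2\ \longrightarrow\ \tfrac12\eta^T(\eta-d)-\tfrac12\|\eta-d\|^2=\omega(d).$$

(ii) Suppose that $\Phi(td)\le Ct^2$ for small $t>0$, and let $\eta\in\ker P$. By (3), $\Delta(t\eta)\le Ct^2+\frac12t^2\|\eta-d\|^2$. Dividing by $t^2$ and passing to the limit gives $\eta^Td\le C+\frac12\|d\|^2$. As $\ker P$ is a subspace, $d\in(\ker P)^\perp=V$.

(iii) By (i), $\omega$ is positive semidefinite, and so it is positive definite. All eigenvalues of $P$ therefore lie in $[0,1)$. By (3) we have $\Phi(d)\ge\Delta(d)\ge\mu\|d\|^2$ for small $d$. $\square$

We can now prove the first main result.

**Theorem 2.3** *Let $f$ and $c$ be of class $C^2$. For almost every $v$, every KKT point of (2) is nondegenerate, and every local minimizer that is a KKT point is a nondegenerate minimizer. In particular, for these $v$, every local minimizer at which GCQ holds is a nondegenerate minimizer.*

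**Proof.** Apply Lemma 2.2 to the countably many pairs

$$\varphi=f+\rho\max\{0,c_1,\dots,c_s\},\qquad\Omega=\{x\in\mathcal Z\mid I(x)=I\},$$

where $\rho>0$ is rational and $I\subseteq\{1,\dots,s\}$. Take $v$ outside all the exceptional sets.

Let $z$ be a KKT point with multiplier $\bar\lambda$. Choose $I=I(z)$ and $\rho>\|\bar\lambda\|_1$. Then $\varphi(x)-v^Tx\ge L_v(x,\bar\lambda)$ for all $x$, with equality at $z$. Since $\nabla_zL_v(z,\bar\lambda)=0$, we get $v\in\partial\varphi(z)$. Let $V$ and $\omega$ be given by the lemma.

For $d\in\mathcal C_v(z)$, Taylor's formula gives $\Phi(td)\le Ct^2$ for small $t>0$. Hence $\mathcal C_v(z)\subseteq V$ by (ii). The constraints $c_j$ with $j\in I$ vanish on $\Omega$, so (i) gives $V\subseteq\mathcal S(z)\cap\mathcal T(z)$. The KKT conditions give $\mathcal S(z)\subseteq\mathcal C_v(z)$. This proves (N2) and $V=\mathcal S(z)$.

Consequently, every solution of

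$$\nabla f_v(z)^Td\le0,\qquad\nabla c_j(z)^Td\le0\quad(j\in I)$$

satisfies all these inequalities with equality. By Stiemke's theorem of the alternative, a combination of these gradients with strictly positive coefficients vanishes. This is (N1).

Now let $\lambda$ be any multiplier. On $\Omega$ we have $\varphi(x)-v^Tx=f_v(x)=L_v(x,\lambda)$. Taylor's formula along the sequences in (i) yields

$$\omega(d)=\tfrac12d^T\nabla^2_{zz}L_v(z,\lambda)d\qquad\forall d\in V,$$

which proves (N3). If $z$ is a local minimizer on $\mathcal Z$, it is one on $\Omega$, and (iii) shows that $\omega$ is positive definite. $\square$

Guignard's original setting allows constraints $F(z)\in K$. Lemma 2.2 applies for any closed convex $K$, which covers semidefinite and semi-infinite programs.

**Theorem 2.4** *Let $K$ be a nonempty closed convex subset of a Banach space $X$, and let $f$ and $F:\mathbb R^n\to X$ be of class $C^2$. For almost every $v$ the following holds. Let $z$ be a local minimizer of $f_v$ on $F^{-1}(K)$, and suppose that $\nabla f_v(z)+F'(z)^*\lambda=0$ for some $\lambda\in X^*$ normal to $K$ at $F(z)$. Then for every $\rho>\|\lambda\|$ there is $\mu>0$ such that*

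$$f_v(x)+\rho\operatorname{dist}(F(x),K)\ge f_v(z)+\mu\|x-z\|^2\quad\text{for all }x\in\mathbb R^n\text{ near }z.\tag{4}$$

**Proof.** The function

$$\psi(x):=\operatorname{dist}(F(x),K)=\sup_{\|\nu\|\le1}\Big\{\langle\nu,F(x)\rangle-\sup_{k\in K}\langle\nu,k\rangle\Big\}$$

is a supremum of functions whose Hessians are uniformly bounded on each ball. It is therefore locally weakly convex. Apply Lemma 2.2 to $\varphi=f+\rho\psi$ and $\Omega=F^{-1}(K)$ for all rational $\rho>0$.

Normality of $\lambda$ gives $\langle\lambda,F(x)-F(z)\rangle\le\|\lambda\|\psi(x)$. As in the previous proof, $v\in\partial\varphi(z)$ whenever $\rho>\|\lambda\|$. Part (iii) yields (4) for rational $\rho>\|\lambda\|$, and hence for all $\rho>\|\lambda\|$. $\square$

**Remark.** It is classical that exact penalization implies the existence of multipliers [5]. Theorem 2.4 is a converse for almost every $v$. No error bound is involved. For (2), a Lipschitz error bound would imply the Abadie condition, which MPECs often violate [11].

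# 3 Certificates of Global Optimality

In this section $f$ and the $c_j$ are polynomials. The quadratic module of the constraints is

$$Q:=\Big\{\sigma_0-\sum_j\sigma_jc_j\ \Big|\ \sigma_0,\dots,\sigma_s\text{ sums of squares of polynomials}\Big\}.$$

Let $Q_k$ be the subset in which each term has degree at most $2k$. We make the usual Archimedean assumption.

**(A)** $R-\|z\|^2\in Q$ for some $R>0$.

Under (A), $\mathcal Z$ is compact, and Putinar's theorem [22] states that every polynomial that is strictly positive on $\mathcal Z$ lies in $Q$. Put $f_v^*:=\min_{\mathcal Z}f_v$. A *certificate* is a representation showing that $f_v-f_v^*\in Q$. Lasserre's hierarchy *converges finitely* if $\sup\{t\mid f_v-t\in Q_k\}=f_v^*$ for some $k$. A certificate implies finite convergence.

The next lemma is a form of Scheiderer's local-global principle [25]. We derive it directly from Putinar's theorem.

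**Lemma 3.1** *Assume (A). Let $w=(w_1,\dots,w_m)$ be polynomials generating an ideal $\mathfrak a$, and let $B$ be a positive definite real matrix. Suppose that $p\in Q+w^TBw+\mathfrak a^3$, and that $p>0$ at all points of $\mathcal Z$ where $w\ne0$. Then $p\in Q$.*

**Proof.** Put $r:=w^Tw$. An element of $\mathfrak a^3$ is a finite sum of terms $b\,w_iw_jw_k$ with polynomial $b$. If $\delta>0$ and $\kappa>\max_{\mathcal Z}b^2$, then

$$b\,w_iw_jw_k+\delta w_i^2+\frac{\kappa r^2}{4\delta}=\delta\Big(w_i+\frac{b\,w_jw_k}{2\delta}\Big)^2+\frac{(\kappa-b^2)w_j^2w_k^2+\kappa(r^2-w_j^2w_k^2)}{4\delta}.$$

This lies in $Q$, because $\kappa-b^2\in Q$ and $r^2-w_j^2w_k^2$ is a sum of squares. Taking $\delta$ small, we find $\mu,C>0$ with

$$p-\mu r+Cr^2\in Q.\tag{5}$$

Thus $p\ge\mu r/2$ at the points of $\mathcal Z$ where $r\le\mu/(2C)$. On the compact part of $\mathcal Z$ where $r\ge\mu/(2C)$, the polynomial $p$ is positive. Decreasing $\mu$ preserves (5), so we may assume $p\ge\mu r$ on $\mathcal Z$.

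Put $\tau:=C/\mu$. By Putinar's theorem, $p-\mu r+\mu/(2\tau)\in Q$. Multiplying by the sum of squares $\tau r$ and adding (5) gives

$$(1+\tau r)p-\tfrac\mu2r\in Q.\tag{6}$$

It remains to remove the factor $1+\tau r$. The function $((1+\tau t)^{-1/2}-1)/t$ extends continuously to $t=0$. Let $b$ be a univariate polynomial approximating it uniformly on $[0,\max_{\mathcal Z}r]$, and set

$$\chi:=1+r\,b(r),\qquad\varepsilon:=-\tau-\big(2b(r)+r\,b(r)^2\big)(1+\tau r).$$

Then $\chi^2(1+\tau r)+r\varepsilon=1$, and therefore

$$p=\chi^2\big((1+\tau r)p-\tfrac\mu2r\big)+r\big(\tfrac\mu2\chi^2+\varepsilon p\big).$$

As the approximation improves, $\chi^2\to(1+\tau r)^{-1}$ and $\varepsilon\to0$ uniformly on $\mathcal Z$. For a suitable $b$, the last bracket is positive on $\mathcal Z$ and hence lies in $Q$. Together with (6), this gives $p\in Q$. $\square$

**Lemma 3.2** *Let $z^*$ be a nondegenerate minimizer of (2) with polynomial data, and let $\mathfrak m$ be the ideal generated by the components of $z-z^*$. There are squares $\sigma_j$ and a positive definite matrix $B$ such that*

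$$f_v-f_v(z^*)+\sum_j\sigma_jc_j\in(z-z^*)^TB(z-z^*)+\mathfrak m^3.$$

**Proof.** Take $\lambda$ as in (N1) and put $\sigma_j:=\lambda_j(1+tc_j)^2$. The left-hand side and its gradient vanish at $z^*$. Its Hessian there is

$$\nabla^2_{zz}L_v(z^*,\lambda)+4t\sum_{j\in I(z^*)}\lambda_j\nabla c_j(z^*)\nabla c_j(z^*)^T.$$

The sum is positive semidefinite with kernel $\mathcal S(z^*)$, and the first term is positive definite on this kernel. So the Hessian is positive definite for large $t$. $\square$

**Theorem 3.3** *Let the data be polynomial and assume (A). For almost every $v$, program (2) has a unique global minimizer $z_v$, and*

$$f_v-f_v^*\in Q\quad\Longleftrightarrow\quad z_v\text{ is a KKT point.}$$

**Proof.** The function $v\mapsto-f_v^*$ is finite and convex, and each global minimizer is one of its subgradients at $v$. Hence the minimizer is unique for almost every $v$.

Suppose that $f_v-f_v^*=\sigma_0-\sum_j\sigma_jc_j$. Evaluation at $z_v$ shows that $\sigma_0$ vanishes there, as do all $\sigma_j$ with $j\notin I(z_v)$. These polynomials are nonnegative, so their gradients vanish at $z_v$ too. Differentiating the identity shows that $\lambda_j:=\sigma_j(z_v)$ defines a multiplier.

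Conversely, let $z_v$ be a KKT point. For almost every $v$ it is a nondegenerate minimizer, by Theorem 2.3. By Lemma 3.2, Lemma 3.1 applies to $p=f_v-f_v^*$ and $w=z-z_v$. $\square$

Finite convergence can occur without a certificate, and it too can be characterized. Let $J$ be the radical of the ideal $Q\cap(-Q)$. The *enlarged system* consists of the constraints of (2) and the equations $b_i=0$, where the $b_i$ are finitely many generators of $J$. It has feasible set $\mathcal Z$ and quadratic module $Q+J$. We use the known identity

$$\bigcup_k\overline{Q_k}=Q+J,\tag{7}$$

valid for every finitely generated quadratic module, see [2, Theorem 3.4]. The closures are taken in the spaces of polynomials of degree at most $2k$.

**Corollary 3.4** *Under the assumptions of Theorem 3.3 and for almost every $v$, Lasserre's hierarchy for (2) converges finitely if and only if $z_v$ is a KKT point for the enlarged system.*

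**Proof.** Put $p:=f_v-f_v^*$. Finite convergence implies $p\in\overline{Q_k}$ for some $k$.

Conversely, let $p\in\overline{Q_k}$. By Putinar's theorem there are $\kappa>0$ and $k'\ge k$ with $\kappa\pm m\in Q_{k'}$ for all monomials $m$ of degree at most $2k$. Thus $Q_{k'}$ contains a neighborhood of each positive constant in the space of polynomials of degree at most $2k$. Hence $p+\delta\in Q_{k'}$ for all $\delta>0$, which is finite convergence.

By (7), finite convergence is therefore equivalent to $p\in Q+J$. Now apply Theorem 3.3 to the enlarged system. $\square$

# 4 Necessity of Guignard CQ

Generic objectives are minimized only on part of $\mathcal Z$, so GCQ need not hold everywhere. Recall that almost every $a\in\mathbb R^n$ has a unique nearest point $\Pi(a)$ in $\mathcal Z$.

**Definition 4.1** *GCQ is said to hold almost everywhere if it holds at $\Pi(a)$ for almost every $a\in\mathbb R^n$.*

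A single corner of $\mathcal Z$ can be the projection of an open set, and it is then not negligible in this sense.

Call $\xi$ a *proximal normal* at $z\in\mathcal Z$ if, for some $k$,

$$\xi^T(x-z)\le k\|x-z\|^2\qquad\forall x\in\mathcal Z.\tag{8}$$

It suffices to check this for $x$ near $z$, since $k$ may be increased.

**Lemma 4.2** *Suppose that $a-\Pi(a)\in\mathcal N^{lin}(\Pi(a))$ for almost every $a$. Then the pairs $(z,\xi)$ such that $\xi$ is a proximal normal at $z$ and $\xi\notin\mathcal N^{lin}(z)$ form an $\mathscr H^n$-null set.*

**Proof.** Consider the pairs of this kind that satisfy (8) for a fixed integer $k\ge1$. Put $a:=z+\xi/(4k)$. For $x\in\mathcal Z$,

$$\|a-x\|^2-\|a-z\|^2=\|x-z\|^2-\frac{\xi^T(x-z)}{2k}\ge\tfrac12\|x-z\|^2.$$

So $\Pi(a)=z$, and by assumption these points $a$ form a null set. For two such pairs, (8) gives $(a-a')^T(z-z')\ge\frac12\|z-z'\|^2$. Hence $(z,\xi)$ is a Lipschitz function of $a$, and the pairs form an $\mathscr H^n$-null set. Take the union over $k$. $\square$

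For a submanifold $M$ of $\mathbb R^n$, let $N_M(z)$ denote its normal space at $z$. The next lemma is close to the generic existence of identifiable manifolds in [6].

**Lemma 4.3** *Let $\mathcal Z$ be any closed semialgebraic set, and let $M\subseteq\mathcal Z$ be a semialgebraic $C^2$ manifold. For $\mathscr H^n$-almost every pair $(z,\xi)$ with $z\in M$ and $\xi\in\mathcal N(z)$, there is $\delta>0$ such that*

$$\xi^T(x-x')\le-\delta\|x-x'\|\tag{9}$$

*whenever $x\in\mathcal Z$ is close to $z$ and $x'$ is a point of $M$ nearest to $x$. For these pairs, $\xi$ is a proximal normal at $z$.*

**Proof.** The normal bundle of $M$ is a semialgebraic manifold of dimension $n$. A semialgebraic subset of it with no relative interior points is $\mathscr H^n$-null.

For $z\in M$, the convex cone $\mathcal N(z)$ lies in $N_M(z)$, and its boundary in $N_M(z)$ has empty interior. After discarding a null set, we may therefore assume that $\xi$ is an interior point of $\mathcal N(z)$ in $N_M(z)$. Then, for some integer $k$,

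$$\xi^Tw\le-\|w\|/k\quad\text{for all }w\in N_M(z)\text{ with }\|w\|\le1/k\text{ and }z+w\in\mathcal Z.\tag{10}$$

Otherwise there would be a unit vector $d\in\mathcal T(z)\cap N_M(z)$ with $\xi^Td\ge0$. This is impossible, because $\xi+td\in\mathcal N(z)$ for small $t>0$.

Let $D_k$ be the semialgebraic subset of the normal bundle defined by (10). After discarding countably many further null sets, we may assume that $(z,\xi)$ is an interior point of some $D_k$.

Let $x\in\mathcal Z$ be close to $z$. Then $\|x'-z\|\le2\|x-z\|$ and $x-x'\in N_M(x')$. If $\xi'$ is the orthogonal projection of $\xi$ onto $N_M(x')$, the pair $(x',\xi')$ is close to $(z,\xi)$ and so lies in $D_k$. Therefore

$$\xi^T(x-x')=\xi'^T(x-x')\le-\|x-x'\|/k.$$

This is (9). Since $M$ is $C^2$, we also have $\xi^T(x'-z)=O(\|x'-z\|^2)$. Adding the two estimates gives (8) near $z$. $\square$

We arrive at an almost-everywhere counterpart of the Gould–Tolle theorem.

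**Theorem 4.4** *Let $c$ be of class $C^2$, and consider the following statements.*

*(a) GCQ holds almost everywhere.*

*(b) $a-\Pi(a)\in\mathcal N^{lin}(\Pi(a))$ for almost every $a$.*

*(c) For every $C^2$ function $f$ and almost every $v$, all local minimizers of (2) are nondegenerate minimizers.*

*(d) For every $C^2$ function $f$ and almost every $v$, each local minimizer of (2) is an unconstrained local minimizer of $f_v+\rho\max\{0,c_1,\dots,c_s\}$ for some $\rho>0$.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Leftrightarrow$ (d). If $c$ is semialgebraic, all four statements are equivalent. If $c$ is polynomial and (A) holds, they are also equivalent to:*

*(e) For every polynomial $f$ and almost every $v$, $f_v-f_v^*\in Q$.*

**Proof.** (a)$\Rightarrow$(b) holds because $a-\Pi(a)\in\mathcal N(\Pi(a))$.

(b)$\Rightarrow$(c) If $z$ is a local minimizer of (2), Taylor's formula shows that $\xi:=v-\nabla f(z)$ is a proximal normal. If $z$ is not a KKT point, then $v$ lies in the image of the set in Lemma 4.2 under the locally Lipschitz map

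$$(z,\xi)\mapsto\nabla f(z)+\xi.\tag{11}$$

This image is a null set. Theorem 2.3 now gives (c).

(c)$\Rightarrow$(d) follows from Theorem 2.4, with $K$ the nonpositive orthant and the maximum norm on $\mathbb R^s$. Under the polynomial assumptions, (c)$\Rightarrow$(e) follows from Theorem 3.3.

(d)$\Rightarrow$(b) and (e)$\Rightarrow$(b) Take $f=\frac12\|\cdot\|^2$, so that $\Pi(v)$ minimizes $f_v$ on $\mathcal Z$. For almost every $v$ it is a KKT point. Under (d), this is the first order condition for the penalty function. Under (e), it follows from Theorem 3.3.

(b)$\Rightarrow$(a) Let $c$ be semialgebraic. The set $\mathcal F$ of feasible points where GCQ fails is then semialgebraic. Partition it into finitely many semialgebraic $C^2$ manifolds $M$, on each of which $\dim\mathcal N(z)$ is constant. Always $\dim\mathcal N(z)\le n-\dim M$.

Suppose that equality holds on some $M$. For $z\in M$, the cone $\mathcal N^{lin}(z)$ is a proper closed subset of the convex set $\mathcal N(z)$. Hence $\mathcal N(z)\setminus\mathcal N^{lin}(z)$ has dimension $n-\dim M$. The semialgebraic set

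$$\{(z,\xi)\mid z\in M,\ \xi\in\mathcal N(z)\setminus\mathcal N^{lin}(z)\}$$

therefore has dimension $n$ and positive $\mathscr H^n$-measure. By Lemma 4.3, $\xi$ is a proximal normal for almost all of these pairs. This contradicts Lemma 4.2.

So $\dim\mathcal N(z)<n-\dim M$ on every $M$, and $\{z+\xi\mid z\in\mathcal F,\ \xi\in\mathcal N(z)\}$ has dimension less than $n$. This set contains all $a$ with $\Pi(a)\in\mathcal F$, which proves (a). $\square$

# 5 Consequences for MPECs

Suppose that the MPEC (1) satisfies GCQ at every feasible point. By [11, Theorems 4.5 and 4.7], this is so if each feasible point satisfies MPEC-LICQ, or MPEC-ACQ together with the assumption (A2) stated there.

By Theorem 2.3, for almost every $v$ all local minimizers of the tilted MPEC satisfy the ordinary second order sufficient condition. They are also strongly stationary with strictly positive multipliers for $G_i$ and $H_i$ at every index where both vanish. Second order sufficiency is the only regularity assumption in the local convergence theorems of Fernández and Solodov for stabilized SQP [9] and for augmented Lagrangian methods [10]. These theorems therefore apply without any reformulation. If the data are polynomial and (A) holds, Theorem 3.3 gives a global certificate for almost every $v$.

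For affine data, Theorem 4.4 characterizes GCQ itself.

**Corollary 5.1** *Let $g,h,G,H$ be affine. Each of the statements (a)–(d) of Theorem 4.4 holds for (1) if and only if GCQ holds at every feasible point. Under (A), the same is true of (e).*

**Proof.** By Theorem 4.4, it suffices to show that (a) implies GCQ at a given $z\in\mathcal Z$. Let $\mathcal P\supseteq\mathcal Z$ be the polyhedron obtained by dropping $G^TH=0$. Let $M$ be the relatively open face of $\mathcal P$ that contains $z$.

The same affine constraints are active at all points of $M$, so $M\subseteq\mathcal Z$. The cones $\mathcal T$ and $\mathcal T^{lin}$ depend only on these active sets, see [11, (5), (7), (8)]. Hence GCQ holds either at all points of $M$ or at none.

The normal cone of $\mathcal P$ along $M$ is orthogonal to $M$ and has dimension $n-\dim M$. Its sum with $M$ therefore has positive measure. Each point of this sum has its projection onto $\mathcal P$, and thus onto $\mathcal Z$, in $M$. So (a) forces GCQ on $M$. $\square$

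A single complementarity constraint can defeat the hierarchy at every order. We adapt an example from [24].

**Example 5.2** Let $f(z)=z_1+z_2-3z_3$, with the constraints

$$z_1\ge0,\quad z_2\ge0,\quad z_1z_2=0,\quad z_3\le z_1,\quad z_3\le z_2,\quad\|z\|^2\le1.$$

Let $\|v\|_\infty<1/3$. Since $z_3\le0$ on $\mathcal Z$, the origin is the unique minimizer of $f_v$. The vector $d=(1,1,1)$ lies in $\mathcal T^{lin}(0)$ and satisfies $\nabla f_v(0)^Td<0$, so the origin is not a KKT point.

The cone $\mathcal T(0)$ spans $\mathbb R^3$, so every polynomial vanishing on $\mathcal Z$ has zero gradient at the origin. Hence the origin is not a KKT point for the enlarged system either. By Corollary 3.4, finite convergence fails for almost all such $v$.

# 6 Descriptions with Additional Variables

Rewriting the constraints in the same variables cannot always restore generic certificates. For

$$\mathcal Z=\{z\in\mathbb R^3\mid z_1^2+z_2^2\le z_3^2,\ 0\le z_3\le1\},$$

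an open set projects onto the origin, and $\mathcal N(0)$ is not polyhedral. Every finite description therefore violates Theorem 4.4 (a). Additional variables remove the obstruction for all compact semialgebraic sets, including the feasible set of every compact polynomial MPEC.

**Theorem 6.1** *Let $\mathcal Z\subseteq\mathbb R^n$ be any nonempty compact semialgebraic set. There is a compact real algebraic set $Y\subseteq\mathbb R^n\times\mathbb R^N$ that projects onto $\mathcal Z$ and has the following property. For every polynomial $f$ on $\mathbb R^n$ and almost every $v\in\mathbb R^n$, the polynomial $f_v-f_v^*$ agrees on $Y$ with a sum of squares of polynomials.*

**Proof.** *Construction of $Y$.* Partition $\mathcal Z$ into finitely many semialgebraic $C^2$ manifolds $M$. For each $M$, choose a semialgebraic map $\pi_M$ that assigns to $z\in\mathcal Z$ a nearest point of $\overline M$. Write

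$$z=\pi_M+t_M^2u_M,\qquad t_M:=\operatorname{dist}(z,M)^{1/2},$$

where $\|u_M\|=1$ if $t_M>0$, and $u_M:=0$ otherwise. Let $Y_0$ be the closure of the graph of $z\mapsto(\pi_M,t_M,u_M)_M$.

The set $Y_0$ is compact and semialgebraic. It is therefore a finite union of sets of the form $\{q_1\ge0,\dots,q_m\ge0\}$ [3, Theorem 2.7.2]. Replacing each $q_i\ge0$ by $q_i=y_i^2$ and taking the union gives a compact algebraic set $Y$ that projects onto $Y_0$. After adding one more coordinate, we may assume that $Y$ lies on a sphere centered at the origin.

Let $Q_Y$ consist of the polynomials that agree on $Y$ with a sum of squares. This is the quadratic module of finitely many equations generating the ideal of $Y$, and it satisfies (A). We regard $\pi_M,t_M,u_M$ as coordinates. By continuity, on $Y$ we have

$$\begin{gathered}z=\pi_M+t_M^2u_M,\qquad\pi_M\in\overline M,\qquad t_M^2=\operatorname{dist}(z,M),\\ \|u_M\|\in\{0,1\},\qquad t_M(1-\|u_M\|^2)=0.\end{gathered}\tag{12}$$

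*Choice of $v$.* For each $M$, let $b^M$ be a finite list of generators of the ideal of polynomials vanishing on $M$. The Zariski closure of $M$ has dimension $\dim M$, and its singular locus has smaller dimension [3, Sections 2.8 and 3.3]. So the gradients of $b^M$ span $N_M(z)$ outside a semialgebraic subset $M'\subseteq M$ of smaller dimension. Near each point of $M\setminus M'$, the zero set of $b^M$ coincides with $M$. The part of the normal bundle over $M'$ is $\mathscr H^n$-null.

Fix $f$. The map (11) sends $\mathscr H^n$-null sets to null sets. Hence, for almost every $v$, the minimizer $z^*$ of $f_v$ on $\mathcal Z$ is unique, it lies in $M\setminus M'$ for some $M$, and (9) holds at $z^*$ with $\xi=-\nabla f_v(z^*)$.

The point $z^*$ is then a local minimizer and a KKT point of $f_v$ subject to $b^M=0$. Applying Theorem 2.3 to these finitely many constraint systems, we may assume that it is a nondegenerate minimizer of that program.

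*The certificate.* Drop the index $M$ from the coordinates. Put $p:=f_v-f_v^*$ and $w:=(\pi-z^*,t)$, and let $\mathfrak a$ be the ideal generated by the components of $w$. Since $b^M(\pi)=0$ on $Y$, Lemma 3.2 gives a positive definite $B$ with

$$p(\pi)\in Q_Y+(\pi-z^*)^TB(\pi-z^*)+\mathfrak a^3.\tag{13}$$

By (12), $p(z)=p(\pi)+t^2U$ on $Y$, where $U$ is the polynomial

$$U:=\int_0^1\nabla f_v(\pi+\theta t^2u)^Tu\,d\theta+1-\|u\|^2.$$

Consider a point of $Y$ with $w=0$. If $u=0$, then $U=1$. If $\|u\|=1$, then $u$ is a limit of vectors $(x-x')/\|x-x'\|$, where $x\to z^*$ in $\mathcal Z$ and $x'$ is a point of $\overline M$ nearest to $x$. Since $M$ is locally closed, $x'\in M$ eventually. So (9) gives $U=\nabla f_v(z^*)^Tu\ge\delta$.

Put $\gamma:=\frac12\min\{1,\delta\}$. By compactness, $U-\gamma+\kappa w^Tw>0$ on $Y$ for large $\kappa$, so this polynomial lies in $Q_Y$. Multiplying by $t^2$ gives

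$$t^2U\in Q_Y+\gamma t^2+\mathfrak a^3.$$

Together with (13), this shows that $p(z)$ has the form required in Lemma 3.1. Moreover, $p(z)\ge0$ on $Y$, and $p(z)=0$ implies $z=z^*$, hence $w=0$ by (12). Lemma 3.1 yields $p\in Q_Y$. $\square$

**Remark.** For a polynomial MPEC that satisfies (A), and MPEC-ACQ at every feasible point, $l$ additional variables suffice. Add the equations

$$y_i^2=y_i,\qquad y_iG_i(z)=0,\qquad(1-y_i)H_i(z)=0,\qquad i=1,\dots,l.$$

For $S\subseteq\{1,\dots,l\}$, consider the branch obtained by adding to (1) the equations $G_i=0$ for $i\in S$ and $H_i=0$ for $i\notin S$. For almost every $v$, the polynomial $f_v-f_v^*$ lies in the quadratic module of every branch. If the branch contains $z_v$, this follows from Theorem 3.3, because MPEC-ACQ makes $z_v$ a KKT point of the branch. Otherwise it follows from Putinar's theorem.

Now put $e_S:=\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i)$. Modulo the new equations, $\sum_Se_S^2=1$, and $e_S$ annihilates the equations added for branch $S$. Multiplying each representation by $e_S^2$ and summing gives a certificate. This applies in particular to Example 5.2.

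# 7 Conclusion

For $C^2$ data and almost every linear perturbation of the objective, a local minimizer either has no multiplier or is a nondegenerate minimizer. GCQ excludes the first case. It therefore yields generic second order sufficiency and exact penalization, as well as generic global certificates for Archimedean polynomial programs. For semialgebraic constraints its almost-everywhere form is also necessary, and for affine MPECs this form is the condition studied by Flegel and Kanzow, imposed at every feasible point.

These results do not cover a prescribed exceptional objective. They give neither uniqueness of multipliers nor bounds on the degrees of the certificates.
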